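# Approximating the reliable $h$-paths problem on acyclic networks: a quasi-polynomial scheme and a matching lower bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract** The reliable $h$-paths problem asks for $h\ge2$ arc-disjoint origin-destination paths of least total cost such that, under independent arc failures, some path survives with a prescribed probability. We study the time needed to meet this requirement exactly on an acyclic network with $n$ nodes. We give a scheme that decides feasibility and returns a feasible solution within a factor $1+\varepsilon$ of the optimal cost in time $(n^h/\varepsilon)^{O(h\log n)}$, up to a factor polynomial in the input length. Our main result is that the resulting exponent $h^2\log n$ is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). There is then an absolute constant $\kappa>0$ such that, for no fixed $h\ge2$, can feasibility be decided, or the cost be approximated within any factor, in time $n^{\kappa h^2\log n}$.

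**Keywords** Network optimization · Reliability · Disjoint paths · Concave minimization · Exponential Time Hypothesis

## 1 Problem setup

An operator who sends copies of a message along several routes must first find routes that deliver the promised reliability, and can only then economize among them. The first task is already nonlinear. Suppose that a network consists of two stages in series, each offering one link of reliability $0.9$ and one of reliability $0.5$. Pairing the good links and pairing the poor links delivers the message with probability $0.8575$. Pairing each good link with a poor one uses the same arcs and achieves only $0.6975$.

Let $G(N,A)$ be a directed graph on $n$ nodes, without parallel arcs, with a given origin and destination. Each arc $e$ has a rational cost $c_e\ge0$ and a rational reliability $0<p_e\le1$. The reliability of a path is the product of its arc reliabilities. Arc-disjoint paths with reliabilities $R_1,\dots,R_h$ all fail with probability

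$$\Phi=\prod_{i=1}^h(1-R_i),$$

and $1-\Phi$ is their *joint reliability*. Given a rational $0<\tau<1$, problem R$h$P-D seeks $h$ arc-disjoint origin-destination paths of minimum total cost whose joint reliability is at least $\tau$. We write $L$ for the input length and $\log$ for the binary logarithm.

Andreas and Smith [1] study the case $h=2$. Andreas, Smith and Küçükyavuz [2] treat general $h$ with two branch-and-price-and-cut algorithms. They note that the problem is strongly NP-hard on general graphs. Their aggregated algorithm and their experiments, however, are confined to acyclic networks, and they seed the master problem with a greedy routine that need not find a feasible solution. We ask how fast any method can be on acyclic networks if it must find a feasible solution whenever one exists.

Acyclicity usually makes a fixed number of disjoint paths tractable. Fortune et al. [6] link $h$ given terminal pairs in time $n^{O(h)}$ by following all paths simultaneously. Slivkins [12] shows that the arc-disjoint linking problem is W[1]-hard with parameter $h$, and Chitnis [5] shows that the linear exponent is optimal under ETH, even on planar acyclic graphs. These are the closest earlier lower bounds for several paths that we know. Our gadget in Sect. 4 adapts Slivkins's idea of blocking two parallel tracks everywhere except at one selected gap.

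A second line of work concerns a single path whose arc lengths depend linearly on parameters. With one parameter, Gusfield [8] bounds the number of breakpoints by $n^{O(\log n)}$. Nikolova et al. [11] use this bound to optimize nonlinear path objectives by enumerating extreme points. Carstensen [3] constructs graphs with $n^{\Omega(\log n)}$ breakpoints, and her construction is refined by Mulmuley and Shah [10] and made planar by Gajjar and Radhakrishnan [7]. The threefold recursion in Sect. 3.1 is modeled on these constructions. A bound of $n^{O(d\log n)}$ for $d$ parameters is, to the best of our recollection, due to Chillara et al. [4]. We claim no novelty for that bound, and prove the version that we need.

In both lines of work the exponent is linear, in the number of paths or in the number of parameters. For R$h$P-D the two effects multiply. Our contributions, both for acyclic networks, are as follows. First, we combine known techniques into an approximation scheme that satisfies the reliability constraint exactly and takes time $n^{O(h^2\log n)}L^{O(1)}$ for fixed accuracy. Second, and principally, we prove under ETH that every deterministic algorithm needs an exponent of order $h^2\log n$, even to decide feasibility. In the reduction, $h-1$ paths serve both as memory, through their positions, and as counters, through their reliabilities. Every counter uses the whole memory in turn, which produces the factor $h^2$.

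Section 2 develops the approximation scheme. Section 3 encodes satisfiability in an auxiliary model, and Sect. 4 realizes that model by disjoint paths. Section 5 derives the lower bound, and Sect. 6 lists some remaining questions.

## 2 Configuration model

### 2.1 Candidate enumeration

Consider a graph with layers $0,\dots,D$, each having at most $S$ nodes. Every arc leads from one layer to the next and carries a vector in $\mathbf Q^h$, and there are no parallel arcs. We call its paths *routes*. The vector of a route is the sum of its arc vectors.

**Proposition 1** *In time $(DS+1)^{O(h\log(D+1))}$ times a polynomial in the encoding length, one can compute, for every node $\alpha$ of layer $0$ and every node $\beta$ of layer $D$, a list of $\alpha$–$\beta$ routes whose vectors include all vertices of the convex hull of the $\alpha$–$\beta$ route vectors.*

The procedure and its proof are given in the Appendix.

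### 2.2 Approximation scheme

**Theorem 1** *Given an acyclic instance of RhP-D and a rational $0<\varepsilon\le1$, one can either establish infeasibility or find a feasible solution of cost at most $1+\varepsilon$ times the optimum, in time $(n^h/\varepsilon)^{O(h\log n)}L^{O(1)}$.*

*Proof* If the destination is unreachable, the instance is infeasible. Otherwise delete the nodes that lie on no origin-destination path, and number the rest topologically from the origin $1$ to the destination $n$.

We first replace reliabilities by rational lengths. Let $\Delta$ be the product of the denominators of all $p_e$. In polynomial time, compute rationals $\lambda_e$ with

$$-\ln p_e<\lambda_e\le-\ln p_e+\frac1{2|A|\Delta}.$$

For arc-disjoint paths with $\lambda$-lengths $\Lambda_1,\dots,\Lambda_h$, put $\tilde\Phi=\prod_i(1-\exp(-\Lambda_i))$. The paths contain at most $|A|$ arcs in total, so

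$$\Phi\le\tilde\Phi\le\Phi+\frac1{2\Delta}.$$

By disjointness, $\Phi$ is an integer multiple of $1/\Delta$. Hence, within any family of solutions, a minimizer of $\tilde\Phi$ also minimizes $\Phi$.

Next, try each arc cost $C$ as the largest arc cost in an optimal solution. Delete the more expensive arcs and give each remaining arc the rounded cost $\lfloor c_e|A|/(\varepsilon C)\rfloor$, or zero if $C=0$.

For $1\le t<n$, let $A_t$ be the set of remaining arcs $(i,j)$ with $i\le t<j$. Every origin-destination path has exactly one arc in $A_t$. Layer $t$ of the configuration graph consists of the tuples $(e_1,\dots,e_h;z)$, where the $e_i$ are distinct arcs of $A_t$ and $z$ is an integer between $0$ and $|A|^2/\varepsilon$.

A transition into layer $t$ replaces each $e_i$ that has head $t$ by a new arc with tail $t$, keeps the other arcs, and adds the rounded costs of the new arcs to $z$. Entry $i$ of its vector is the length of the $i$th arc if that arc is new, and zero otherwise. Layer $0$ is a single node with $z=0$, and all $h$ arcs are new in the transitions that leave it.

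Routes from layer $0$ to layer $n-1$ correspond to ordered $h$-tuples of arc-disjoint paths, and their vectors are $(\Lambda_1,\dots,\Lambda_h)$. Apply Proposition 1 with $S\le n^{2h}(n^4/\varepsilon+1)$ and evaluate all listed solutions exactly. Return the cheapest feasible one over all choices of $C$, or report infeasibility if there is none. This takes the stated time.

To prove correctness, take an optimal solution and its value of $C$, and consider all routes that end in the same configuration as it does. The function

$$\ln\tilde\Phi=\sum_i\ln(1-\exp(-\Lambda_i))$$

is concave on the positive orthant. Its minimum over the convex hull of their vectors is therefore attained at a vertex. Thus some listed route minimizes $\Phi$ in this family, and is feasible. It has the same rounded cost as the optimal solution, so its true cost is larger by at most $\varepsilon C$. Since $C$ is at most the optimal cost, the result follows. □

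*Remark 1* The problem is easier if an error of order $\delta$ in the joint reliability is tolerated. Round the lengths to multiples of $\delta/|A|$, truncate each path length at $\lceil\ln(h/\delta)\rceil$, and store the $h$ lengths in the configuration. This changes $\Phi$ by $O(\delta)$ and gives a dynamic program with $(n/\delta)^{O(h)}$ states. Instances that need time $n^{\Omega(h^2\log n)}$ must therefore depend on reliability differences as small as $n^{-\Omega(h\log n)}$.

## 3 Register program model

A *program* has $m$ registers and $m$ integer counters. Each register holds an element of a finite set $\Omega$, initially a distinguished element $0$.

The program has steps $t=1,\dots,T$. Step $t$ specifies a set $J_t\subseteq\{1,\dots,m\}$ of one or two indices and a nonempty list $O_t$ of *options*. An option $o\in O_t$ has an integer *charge* $\chi(o)$. For each $i\in J_t$, it also has contents $\mathrm{old}_i(o),\mathrm{new}_i(o)\in\Omega$ and an integer *increment* $\ell_i(o)$.

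Option $o$ may be chosen when every register $i\in J_t$ holds $\mathrm{old}_i(o)$. It then writes $\mathrm{new}_i(o)$ to register $i$ and adds $\ell_i(o)$ to counter $i$, for each $i\in J_t$. A *run* chooses one admissible option at every step. If $\chi$ is its total charge and $\ell_i$ is the total increment of counter $i$, its *value* is the integer

$$V=\chi-\sum_{i=1}^m\ell_i^2. \tag{1}$$

The *size* of the program is $mT|\Omega|+\sum_t|O_t|$.

The registers are too small to remember a truth assignment. Our program will guess the assignment afresh for every clause, and the squares in (1) will force the guesses to agree.

### 3.1 Synchronization

Fix positive integers $M,m,Q$, and order the words $w\in\{0,1,2\}^k$ lexicographically. An *array of depth $k$* assigns a vector $x_{\mu,w}\in\{0,\dots,Q\}^m$ to each *position* $(\mu,w)$, where $1\le\mu\le M$. It is *coherent* if there are $z_1,\dots,z_k\in\mathbf Z^m$ such that

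$$x_{\mu,w}=\sum_{j:\,w_j=1}z_j\qquad\text{for all }\mu,w. \tag{2}$$

A quadratic form in the entries of an array is *local* if each monomial multiplies a coordinate of some $x_{\mu,w}$ by a coordinate of $x_{\mu,w}$ or of $x_{\mu,w^+}$. Here $w^+$ is the successor of $w$.

For a polynomial $f$, let $\|f\|$ be the number obtained by replacing each coefficient by its absolute value and each variable by $Q$. This quantity is subadditive and submultiplicative, and it bounds $|f|$ on arrays. Put $B=(2Q+1)^m$.

**Proposition 2** *For every $k\ge0$ there are a linear form $f_k$ and a local quadratic form $q_k$, with integer coefficients, such that $q_k(x)-f_k(x)^2$ is zero on coherent arrays and at least one on all other arrays. They satisfy $\|f_k\|\le\Gamma_k$ and $\|q_k\|\le\Gamma_k^2$ for an integer*

$$\Gamma_k\le MmQ\,(19M^29^kB^2)^k,$$

*and can be computed in time polynomial in $M$, $m$, $3^k$ and $\log(Q+1)$.*

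*Proof* For $k=0$, only the zero array is coherent. Take $f_0=0$, let $q_0$ be the sum of the squares of all entries, and put $\Gamma_0=MmQ$.

Suppose that $f_k$ and $q_k$ are given. Let $r=(\mu,w)$ range over the $I=M3^k$ positions of depth $k$. From an array $x$ of depth $k+1$, form the array $y_r=x_{\mu,w0}$ of depth $k$, and write $f_k(y)=\sum_r\alpha_r\cdot y_r$.

The map $v(d)=\sum_{a=1}^m(2Q+1)^{a-1}d_a$ is injective on $\{-Q,\dots,Q\}^m$. Define

$$u_r=v(x_{\mu,w1}-x_{\mu,w0}),\qquad u'_r=v(x_{\mu,w1}-x_{\mu,w2}),\qquad U=\sum_r(u_r+u'_r).$$

Then $\|u_r\|,\|u'_r\|\le B$ and $\|U\|\le2IB$.

Obtain $\bar q(x)$ from $q_k(y)$ as follows. In a monomial involving two consecutive positions, replace $y_{\mu,w}$ by $x_{\mu,w2}$ and $y_{\mu,w^+}$ by $x_{\mu,w^+0}$. In a monomial involving one position, replace $y_{\mu,w}$ by $x_{\mu,w0}$. Since $w^+0$ is the successor of $w2$, the form $\bar q$ is local.

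Set $K=9IB\Gamma_k$ and

$$\begin{aligned}
f_{k+1}(x)&=KU+f_k(y),\\
q_{k+1}(x)&=2IK^2\sum_r\bigl(u_r^2+(u'_r)^2\bigr)+4IK\sum_ru_r\,(\alpha_r\cdot y_r)+\bar q(x).
\end{aligned}$$

The form $q_{k+1}$ is local, because $u_r$ and $y_r$ involve only the words $w0,w1$, and $u'_r$ involves only $w1,w2$. Expanding the square gives

$$q_{k+1}(x)-f_{k+1}(x)^2=K^2Y+2K\sum_r(2Iu_r-U)(\alpha_r\cdot y_r)+\bar q(x)-f_k(y)^2, \tag{3}$$

where $Y=2I\sum_r(u_r^2+(u'_r)^2)-U^2$. This is the sum of the squared differences over all pairs of the $2I$ integers $u_r,u'_r$.

If $Y\ge1$, then $x$ is not coherent, since coherence would make all these integers equal to $v(z_{k+1})$. In this case (3) is at least

$$K^2-8KIB\Gamma_k-2\Gamma_k^2=(9I^2B^2-2)\Gamma_k^2\ge1.$$

If $Y=0$, injectivity of $v$ gives a single vector $z_{k+1}$ such that

$$x_{\mu,w0}=x_{\mu,w2}=y_{\mu,w},\qquad x_{\mu,w1}=y_{\mu,w}+z_{k+1}\qquad\text{for all }\mu,w.$$

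Thus $x$ is coherent exactly when $y$ is. Moreover, $2Iu_r=U$ for all $r$ and $\bar q(x)=q_k(y)$. Expression (3) reduces to $q_k(y)-f_k(y)^2$, and the induction hypothesis applies.

Finally,

$$\|f_{k+1}\|\le(18I^2B^2+1)\Gamma_k,\qquad \|q_{k+1}\|\le(324I^4B^4+36I^2B^2+1)\Gamma_k^2.$$

We may therefore take $\Gamma_{k+1}=19I^2B^2\Gamma_k$, which yields the stated bound. The recursion handles polynomially many coefficients of polynomial length, so it also meets the time bound. □

### 3.2 Encoding a formula

A coherent array repeats the same $km$ numbers for every $\mu$. We store $k$ bits in each number and use one array for each counter, for a total of $m^2k^2$ bits.

**Proposition 3** *Let $\psi$ be a 3-CNF formula with $\nu$ variables and $M\ge1$ clauses. Let $m\ge1$ and $k=\lceil\sqrt\nu/m\rceil$. In time $(2^kMm)^{O(1)}$ one can construct a program with $m$ registers such that:*

1. *its size is $(2^kMm)^{O(1)}$, with $|\Omega|\ge2^k$ and $T\ge M$;*
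2. *its charges and increments have $O(k\log M+mk^2)$ bits;*
3. *runs exist, every run has $V\ge0$, and some run has $V=0$ if and only if $\psi$ is satisfiable.*

*All implied constants are absolute.*

*Proof* Give the variables distinct indices $(i,a,j,b)$ with $1\le i,a\le m$ and $1\le j,b\le k$. Number the literals of each clause $0,1,2$, repeating a literal if necessary. Apply Proposition 2 with $Q=k2^k$. Let $w^{(j)}$ be the word with a $1$ in place $j$ and zeros elsewhere.

Take $\Omega=\{0,\dots,Q\}^2\times\{0,1,2\}$. We call the three fields of a register *previous*, *current* and *pointer*. The program guesses arrays $x^1,\dots,x^m$, keeping two consecutive vectors in the registers at a time.

For each clause $\mu=1,\dots,M$, it first uses one step to set the pointer of register $1$ to any value. Then, for each $i=1,\dots,m$, it passes through the words $w$ in lexicographic order and performs the following steps.

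(a) For each $a=1,\dots,m$, copy the current field of register $a$ to its previous field, and set the current field to any number in $\{0,\dots,Q\}$. This number is coordinate $a$ of $x^i_{\mu,w}$. Here $J_t=\{a\}$.

(b) For each $a=1,\dots,m$, add to counter $i$ the current field of register $a$ times the coefficient in $f_k$ of coordinate $a$ at position $(\mu,w)$. Here $J_t=\{a,i\}$.

(c) For each term of $q_k$ whose last position is $(\mu,w)$, charge its value at $x^i$. By locality, both factors are held in the current or previous fields of at most two registers, which form $J_t$.

(d) For each literal of clause $\mu$ whose variable has an index $(i,a,j,b)$ with $w^{(j)}=w$, perform a test with $J_t=\{1,a\}$. Charge one if the pointer of register $1$ selects this literal and bit $b$ of the current field of register $a$ makes the literal false.

Fields that are not mentioned stay unchanged, and charges and increments that are not mentioned are zero. The options of a step list all old contents of its registers together with all permitted choices. Hence $|O_t|\le|\Omega|^2(Q+1)$ and $T=O(Mm^33^k)$, which proves property 1. Property 2 follows from $\log\Gamma_k=O(k\log M+mk^2)$.

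Runs correspond to arbitrary choices of the $m$ arrays and the $M$ pointer values, and

$$V=\sum_{i=1}^m\bigl(q_k(x^i)-f_k(x^i)^2\bigr)+(\text{total charge in (d)}).$$

Thus $V\ge0$, with equality exactly when all arrays are coherent and no test is charged.

Suppose that $V=0$. By (2), the vector $x^i_{\mu,w^{(j)}}=z^i_j$ does not depend on $\mu$. Assign to variable $(i,a,j,b)$ bit $b$ of coordinate $a$ of $z^i_j$. Each clause then has a true literal, namely the one selected by its pointer.

Conversely, a satisfying assignment defines vectors $z^i_j\in\{0,\dots,2^k-1\}^m$ in the same way, with unused bits set to zero. The sums (2) have entries at most $Q$, so they form coherent arrays. Pointing to a true literal in each clause gives $V=0$. □

## 4 Disjoint path model

We now convert any program with $m$ registers into an instance of R$h$P-D with $h=m+1$ and zero costs. Path $P_i$ represents register $i$ and counter $i$, for $i=1,\dots,m$. An additional path $P_0$ selects the options.

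### 4.1 Construction

We first make all increments positive. Let $C$ be one more than their largest absolute value, and let $T_i$ be the number of steps with $i\in J_t$. For every $o\in O_t$ and $i\in J_t$, add $2CT_i\ell_i(o)+C^2T_i$ to $\chi(o)$, and then add $C$ to $\ell_i(o)$. In every run, the total charge and $\sum_i\ell_i^2$ both increase by $\sum_i(2CT_i\ell_i+C^2T_i^2)$, so $V$ is unchanged. Henceforth $\ell_i(o)\ge1$ for $i\in J_t$, and we write $\ell_i(o)=0$ for $i\notin J_t$.

Define

$$W=\max_o\Bigl\{|\chi(o)|+\sum_i\ell_i(o)^2\Bigr\},\qquad Z=TW,\qquad \theta=\frac1{4Z^3},\qquad \rho=\frac{\theta^2}{40m^2},$$

and, for each option,

$$\varphi(o)=2\theta W-\theta\sum_i\ell_i(o)+\frac{\theta^2}2\Bigl(\chi(o)-\sum_i\ell_i(o)^2\Bigr). \tag{4}$$

Since $\sum_i\ell_i(o)\le W$, we have $0\le\varphi(o)\le3\theta W$.

Besides the origin and destination, the network has nodes $g_t$ and $(t,i,\omega)$ for $0\le t\le T$, $1\le i\le m$ and $\omega\in\Omega$. The origin has exactly $h$ outgoing arcs: one to $g_0$ with reliability $1/2$, and one to each $(0,i,0)$ with reliability $\rho$. The node $g_T$ and all nodes $(T,i,\omega)$ have arcs to the destination.

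For step $t$, call each pair $(o,i)\in O_t\times J_t$ a *slot*. Number the slots $1,\dots,s$ so that those of each option are consecutive. Create upper *gates* $a_0,\dots,a_s$ and lower gates $b_1,\dots,b_{s+1}$ for this step. A gate is a single arc. Arcs into the gate end at its tail, and arcs out of it start at its head, so arc-disjoint paths cannot share a gate. Add the following arcs.

- *Carry arcs* $(t-1,i,\omega)\to(t,i,\omega)$ for all $i\notin J_t$ and $\omega\in\Omega$.
- An *upper rail* $g_{t-1}\to a_0\to\dots\to a_s$ and a *lower rail* $b_1\to\dots\to b_{s+1}\to g_t$.
- For each slot $\sigma=(o,i)$, an *entry arc* $(t-1,i,\mathrm{old}_i(o))\to a_\sigma$, a *rung* $a_\sigma\to b_\sigma$, and an *exit arc* $b_\sigma\to(t,i,\mathrm{new}_i(o))$. The exit arc has reliability $1-\theta\ell_i(o)$.
- For each option $o$ with slots $\sigma,\dots,\sigma'$, a *jump arc* $a_{\sigma-1}\to b_{\sigma'+1}$ with reliability $1-\rho\varphi(o)$.

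All other reliabilities are one. The network is acyclic, has no parallel arcs, and has a number of nodes linear in the size of the program. The threshold is

$$\tau=\frac12+\frac\rho2\Bigl(m-2\theta Z-\frac{\theta^2}4\Bigr). \tag{5}$$

Since $2\theta Z\le1/2$ and $\theta\le1/4$, we have $1/2<\tau<1$.

### 4.2 Routing

Each run determines $h$ paths. At step $t$, path $P_0$ follows the upper rail, takes the jump arc of the chosen option $o$, and follows the lower rail. For $i\in J_t$, path $P_i$ takes the entry arc, rung and exit arc of slot $(o,i)$. The remaining paths take carry arcs. These paths are arc-disjoint, and we call them *the paths of the run*.

**Proposition 4** *Any $h$ arc-disjoint origin-destination paths either are the paths of a run or have joint reliability at most $1/2-\theta/4$.*

*Proof* Every arc out of the origin is used. Let $P_0$ be the path through $g_0$, and let $P_i$ be the path through $(0,i,0)$. If $P_0$ uses an exit arc, its reliability is at most $(1-\theta)/2$. The joint reliability is then at most

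$$(1-\theta)/2+m\rho\le1/2-\theta/4.$$

Assume that $P_0$ uses no exit arc. Suppose inductively that the paths follow a run for $t-1$ steps. Then $P_0$ visits $g_{t-1}$, and each $P_i$ visits $(t-1,i,\omega_i)$, where $\omega_i$ is the content of register $i$.

At step $t$, path $P_0$ occupies gates $a_0,\dots,a_\alpha$, crosses by a rung or jump arc, and occupies $b_\beta,\dots,b_{s+1}$, for some $\alpha$ and $\beta$.

For $i\in J_t$, path $P_i$ must take an entry arc to some gate $a_{\sigma_i}$. Since $b_{s+1}$ is occupied, it must leave by an exit arc from some gate $b_{\sigma'_i}$. Gate indices never decrease along a path within a step, so

$$\alpha<\sigma_i\le\sigma'_i<\beta.$$

As $J_t$ is nonempty, $\beta\ge\alpha+2$. Hence $P_0$ uses the jump arc of an option $o$, whose slots are exactly $\alpha+1,\dots,\beta-1$. It follows that $\sigma_i=(o,i)$ and $\mathrm{old}_i(o)=\omega_i$ for every $i\in J_t$. Thus $o$ is admissible.

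The $\sigma'_i$ are distinct slots of $o$, and $o$ has exactly $|J_t|$ slots. Therefore $\sum_i\sigma'_i=\sum_i\sigma_i$, which forces $\sigma'_i=\sigma_i$ for every $i\in J_t$. Each of these paths takes its own rung and exit arc. For $i\notin J_t$, the carry arc is the only continuation. This completes the induction. □

### 4.3 Reliability

The choice (4) makes the reliability of $P_0$ cancel the first-order effect of the increments on the other paths. The second-order effect is the value of the run.

**Proposition 5** *The paths of a run of value $V$ have joint reliability*

$$1-\Phi=\tau+\frac{\rho\theta^2}4\Bigl(\frac12-V-\xi\Bigr)\qquad\text{for some }|\xi|\le\frac14.$$

*Consequently, the instance is feasible if and only if some run has $V\le0$.*

*Proof* For numbers $x_t\in[0,1]$ with sum $X$, the Bonferroni inequalities give

$$0\le\prod_t(1-x_t)-(1-X)\le\frac{X^2}2, \tag{6}$$

$$0\le1-X+\frac12\Bigl(X^2-\sum_tx_t^2\Bigr)-\prod_t(1-x_t)\le\frac{X^3}6. \tag{7}$$

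Let $o_1,\dots,o_T$ be the run, and put

$$E_i=\prod_t(1-\theta\ell_i(o_t)),\qquad E=\sum_{i=1}^mE_i,\qquad F=\sum_t\varphi(o_t),\qquad H=\sum_{i,t}\ell_i(o_t)^2.$$

Then $0\le E\le m$, $0\le F\le3\theta Z\le1$ and $\sum_i\ell_i\le Z$. By (7) and (4),

$$\begin{aligned}
E&=m-\theta\sum_i\ell_i+\frac{\theta^2}2\Bigl(\sum_i\ell_i^2-H\Bigr)-\eta,\\
F&=2\theta Z-\theta\sum_i\ell_i+\frac{\theta^2}2(\chi-H),
\end{aligned}$$

where $0\le\eta\le\theta^3Z^3/6=\theta^2/24$. Subtracting gives

$$F-E=2\theta Z-m+\frac{\theta^2}2V+\eta. \tag{8}$$

Path $P_0$ has reliability $\frac12\prod_t(1-\rho\varphi(o_t))$, and $P_i$ has reliability $\rho E_i$. By (6),

$$2\Phi=\Bigl(2-\prod_t(1-\rho\varphi(o_t))\Bigr)\prod_{i=1}^m(1-\rho E_i)=(1+\rho F-\delta_1)(1-\rho E+\delta_2),$$

where $0\le\delta_1\le\rho^2/2$ and $0\le\delta_2\le\rho^2m^2/2$. The second factor lies in $[0,1]$. Hence

$$|2\Phi-1-\rho(F-E)|\le\rho^2FE+\delta_2(1+\rho F)+\delta_1\le\frac52m^2\rho^2=\frac{\rho\theta^2}{16}.$$

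Together with (8), this yields

$$2\Phi=1-\rho(m-2\theta Z)+\frac{\rho\theta^2}2(V+\xi),\qquad|\xi|\le\frac1{12}+\frac18<\frac14.$$

Substituting (5) proves the formula. Since $V$ is an integer, the paths of the run are feasible exactly when $V\le0$. By Proposition 4, no other set of $h$ paths is feasible. □

## 5 Complexity results

The Exponential Time Hypothesis [9] asserts that there is a constant $\gamma>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $\nu$ variables in time $O(2^{\gamma\nu})$.

**Theorem 2** *Assume ETH. There is a constant $\kappa>0$, independent of $h$, such that for every fixed $h\ge2$, no deterministic algorithm with running time $n^{\kappa h^2\log n}L^{O(1)}$ can do either of the following:*

1. *decide feasibility of acyclic instances of RhP-D;*
2. *approximate feasible acyclic instances of RhP-D within any finite factor, even if a feasible solution is supplied.*

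*The constants in the factor $L^{O(1)}$ may depend on $h$. Both statements hold when all costs are $0$ or $1$, and $\tau$ and all reliabilities are ratios of integers with $O(h\log^2n)$ bits.*

*Proof* Fix $h$ and put $m=h-1$. Let $\psi$ be a formula with $\nu$ variables. After duplicate clauses are removed, it has $M\le8\nu^3$ clauses. Apply Proposition 3 and then the construction of Sect. 4.1. By Proposition 5, the resulting instance is feasible if and only if $\psi$ is satisfiable.

There is an absolute constant $C_1$ such that

$$\log n\le C_1(k+\log M+\log m),\qquad k=\lceil\sqrt\nu/m\rceil.$$

Once $\nu$ is large enough in terms of $h$, the right-hand side is at most $2C_1\sqrt\nu/m$. Since $h\le2m$, we obtain

$$h^2\log^2n\le16C_1^2\nu. \tag{9}$$

The input length and the time to construct the instance are $2^{O(\sqrt\nu)}$.

Take $\kappa=\gamma/(32C_1^2)$. By (9), an algorithm for the first task would decide satisfiability in time $2^{\gamma\nu/2+O(\sqrt\nu)}$, contrary to ETH.

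For the second task, add a new two-arc origin-destination path of reliability one and total cost one. Together with $h-1$ paths of any run, it forms a feasible solution that can be supplied with the input. The optimal cost is zero if $\psi$ is satisfiable and one otherwise. An approximation within any finite factor distinguishes these cases, giving the same contradiction.

It remains to bound the numbers. We have $n\ge|\Omega|\ge2^k$ and $n\ge T\ge M$. Therefore

$$\log Z=O(k\log M+mk^2+\log T)=O(h\log^2n).$$

All reliabilities, and the threshold (5), are ratios of integers with $O(\log(2mZ))$ bits. □

*Remark 2* By Propositions 4 and 5, the largest joint reliability in the feasibility instances differs from $\tau$ by at least $\rho\theta^2/16=n^{-O(h\log n)}$. Remark 1 shows that the order of this exponent cannot be reduced under ETH. The lower bound thus uses no more precision than it must, up to a constant factor in the number of digits. It does not apply when a fixed violation of $\tau$ is acceptable.

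*Remark 3* The paths of a run share no internal nodes. Also, fewer than $h$ disjoint paths in the network of Sect. 4.1 have joint reliability at most $1/2+\rho(m-1)/2<\tau$. Theorem 2 therefore holds as well for internally node-disjoint paths, and when at most $h$ paths are requested.

## 6 Conclusions

Under ETH, the best exponent of $n$ for deciding feasibility of R$h$P-D on acyclic networks is $\Theta(h^2\log n)$. The same is true for approximating its cost within any fixed factor greater than one. The lower bound does not depend on the formulation. It applies to the algorithms of [2] with any choice of cuts, branching rules and symmetry-breaking constraints, and to any initialization routine that is guaranteed to find $h$ feasible paths when they exist. Theorem 1 shows that a nearly optimal cost can be obtained within the same order of exponent as feasibility alone.

We have not determined the constant in the exponent. The entry and exit arcs of our networks also cross freely, and it remains open whether the quadratic dependence on $h$ persists on planar acyclic networks.

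## Appendix

**Proof of Proposition 1.** Append copies of the last layer, joining corresponding nodes by arcs with zero vectors, until $D$ is a power of two. This at most doubles $D$. A *window of order $j$* runs from layer $a2^j$ to layer $(a+1)2^j$, for an integer $a$.

At stage $j$ we maintain a family of nonempty open polyhedral cones whose union is dense in $\mathbf R^h$. Each cone has a table. For every window of order $j$, and every pair of nodes in its end layers that is joined by a route, the table holds one such route. Its vector $y$ minimizes $w\cdot y$ among these routes, simultaneously for all $w$ in the cone. At stage $0$, the only cone is $\mathbf R^h$ and the table lists the arcs.

To pass to stage $j+1$, consider one cone. For every window of order $j+1$ and every pair of end nodes, concatenate the tabulated routes through each possible node of the middle layer. This gives at most $S$ candidates. For each $w$ in the cone, one of them is optimal.

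For every two candidates with the same end nodes and distinct vectors $y,y'$, take the hyperplane $w\cdot(y-y')=0$. There are at most $DS^4$ such hyperplanes over all windows and end nodes. They divide the cone into at most $(DS^4+1)^h$ open cones, whose union is dense in it. In each new cone every comparison has a constant outcome, so one interior point determines the new table.

The new cones can be generated by inserting the hyperplanes one at a time. A homogeneous system of strict inequalities is tested, and an interior point found, by replacing each condition "$>0$" with "$\ge1$" and solving a linear program. These programs have at most $DS^4\log D$ constraints, whose coefficients are differences of route vectors.

After $\log D$ stages there are at most $(DS^4+1)^{h\log D}$ cones, which gives the stated running time. Output all routes in the final tables. A vertex of the convex hull of the $\alpha$–$\beta$ route vectors is the unique minimizer of $w\cdot y$ for a nonempty open set of $w$. This set meets a final cone, whose table therefore contains a route with that vector. □
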